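# THE GENERATIVE POWER OF TYPE SIGNATURES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A grammar based on typed feature structures is written over a **signature**: a type hierarchy with an appropriateness specification. We determine, for every finite signature, the class of languages that its grammars generate. The grammars have a freely chosen finite skeleton of categories, may use empty rules, unit rules and cyclic structures, and are constrained by well-typed unification alone.

The classes that occur form a single strict chain: the context-free languages, an infinite hierarchy of polynomially recognizable classes, the indexed languages, and the recursively enumerable languages. The last class is obtained exactly when some type has two features that each admit infinitely many maximal values. Otherwise the class is fixed by the growth rate of the number of maximal feature structures. For grammars with derivations of polynomial size, growth alone decides: over a given signature either each of them is polynomially recognizable, or one of them generates an NP-complete language. The case to which a signature belongs is computable.

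## 1 Introduction

Wintner and Francez ([17]) give a chart parser for grammars whose rules are multi-rooted typed feature structures (TFSs). Since unification grammars are Turing-equivalent ([10]), they seek termination through a condition on the grammar, off-line parsability. Some conditions of this kind are undecidable ([9]), and even the strict ones leave recognition NP-complete ([16]). A typed formalism offers a second place for restrictions, namely the signature, which is declared before any rule is written.

In this paper we determine what a signature guarantees about the languages of *all* the grammars written over it. Two invariants suffice. A signature **forks** if some type has two features that each admit infinitely many maximal values. Its **growth** is the number of maximal TFSs with at most $n$ nodes. For the grammars of section 2.1 (free skeleton; empty rules, unit rules and cycles allowed), the outcome is as follows. Complexity always refers to recognition with a fixed grammar, and "can be" refers to the hardest grammar.

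| Fork | Growth | Languages | Recognition | With polynomial-size derivations |
|---|---|---|---|---|
| no | bounded | context-free | in P | in P |
| no | $\Theta(n^d)$, $d\ge1$ | a class $\mathcal C_d$ depending only on $d$ | in P | in P |
| no | exponential | indexed | can be NP-complete | can be NP-complete |
| yes | polynomial | recursively enumerable | can be undecidable | in P |
| yes | exponential | recursively enumerable | can be undecidable | can be NP-complete |

Earlier characterizations restrict the *rules*. Burheim ([2]), whose work is the closest, obtains the indexed languages by allowing only equations that push, pop or copy one stack. Feinstein and Wintner ([6]) obtain the context-free and the tree-adjoining languages by limiting reentrancy, and [11, 12] give further polynomial fragments. Penn ([13]) studies signatures algebraically. It is folklore that finitely many feature structures give only context-free languages, and that two stacks give Turing power. We know of no earlier classification of all signatures under unrestricted reentrancy.

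Section 2 introduces maximal values and states the results. Section 3 analyzes values as stacks, and section 4 derives the classes of languages. Section 5 treats parsing and separates the classes, and section 6 shows that the classification is effective. The appendix gives examples. The main contributions are:

- A complete list of the classes of languages defined by signatures, with a proof that they are distinct;
- Polynomial recognition for every grammar over a signature of polynomial growth with no fork, without any off-line parsability condition;
- A dichotomy between P and NP-completeness for grammars with polynomial-size derivations;
- An algorithm that classifies a given signature.

## 2 Signatures and Their Values

### 2.1 Types, Graphs and Grammars

We follow [3, 17], but leave out the inconsistent type $\top$. A **signature** $\Sigma$ consists of a finite bounded complete order $(\text{TYPES},\sqsubseteq)$, a finite set FEATS, and a partial function $Approp:\text{FEATS}\times\text{TYPES}\to\text{TYPES}$. If $Approp(f,t)$ is defined and $t\sqsubseteq t'$, then $Approp(f,t')$ is defined and $Approp(f,t)\sqsubseteq Approp(f,t')$. We say that $t'$ is *above* $t$ if $t\sqsubseteq t'$.

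A **graph** has a finite set $Q$ of nodes, a partial arc function $\delta:Q\times\text{FEATS}\to Q$ and a typing $\theta:Q\to\text{TYPES}$. It is **well-typed** if $Approp(f,\theta(q))\sqsubseteq\theta(\delta(q,f))$ for every arc. It is **totally well-typed** if, in addition, every appropriate arc is present. A **morphism** $h$ preserves arcs and satisfies $\theta(q)\sqsubseteq\theta(h(q))$.

**Definition 2.1 (Grammars)** *A **grammar** over $\Sigma$ has finite sets of words, categories and rules, and a start category $S$. A **rule** consists of a skeleton $A_0\to w_0A_1w_1\cdots A_kw_k$, where $k\geq0$, the $A_i$ are categories and the $w_i$ are strings of words, together with a well-typed graph with roots $q_0,\dots,q_k$ from which all its nodes are reachable. Roots may coincide.*

**Definition 2.2 (Language)** *Given a derivation tree of the skeleton, take a separate copy of the graph of each rule occurrence. Link the root $q_i$ of each copy to the root $q_0$ of its $i$-th daughter. The tree is **consistent** if some morphism from the union of the copies to a well-typed graph identifies all linked nodes. $L(G)$ is the set of yields of consistent trees from $S$, and $\mathcal L(\Sigma)$ is the class of all $L(G)$ with $G$ over $\Sigma$.*

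Consistency says that the unifications succeed, with type inference as in [3]. There are no inequations, recursive type constraints or relational attachments. Empty bodies are allowed, as in [18]. The categories are an addition to [17]; without them the signature would also limit the finite control of a grammar. A grammar without categories is a special case, so our upper bounds apply to it. Our lower bounds use the categories.

### 2.2 Values

**Definition 2.3 (Values)** *A **promotion** of a well-typed graph is a different typing of the same nodes and arcs that is well-typed and pointwise above the given one. A graph is **ground** if it is totally well-typed and has no promotion. A **value** is the unfolding $\pi\mapsto\theta(\delta(q,\pi))$ of a node $q$ of a ground graph.*

A value $v$ is a possibly infinite tree. Its **sort** is the type of its root, and $v/f$ is its subtree at $f$. The **graph of $v$** has the distinct subtrees of $v$ as its nodes, and their number is the **size** of $v$. We write $V$ for the set of values and $V_t$ for those of sort $t$. A type $t$ is called a sort if $V_t\ne\emptyset$. Sorts need not be maximal types (see the appendix).

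The **default graph** has one node for each maximal type $m$, and each appropriate $f$-arc of $m$ leads to some fixed maximal type above $Approp(f,m)$. This graph is ground. It supplies a **default value** above every type.

A **solution** of a graph is a map $s:Q\to V$ such that the sort of $s(q)$ is above $\theta(q)$, and $s(\delta(q,f))=s(q)/f$ for every arc.

**Lemma 2.4** *Subtrees of values are values. The graph of a value is ground, and its only solution is the identity.*

**Proof:** The first claim is immediate. Let $v$ be the unfolding of $q$ in a ground graph. A promotion of the graph of $v$ pulls back to the part reachable from $q$. It then extends to the whole graph by keeping the other types, since no arc leaves that part. So there is no such promotion. The sorts in a solution form a well-typed typing above the given one, and hence equal it. By induction on paths, the solution is the identity. ∎

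**Lemma 2.5** *A well-typed graph with $n$ nodes has a solution whose values have size at most $n+|\mathrm{TYPES}|$.*

**Proof:** Promote the graph until this is no longer possible. Then direct each missing appropriate arc to a suitable node of the default graph. A promotion of the result could change neither the old nodes nor the default ones, so the result is ground. Its unfoldings form the solution. ∎

By these two lemmas, the graphs of values are exactly the well-typed TFSs that are maximal under subsumption.

**Corollary 2.6** *$L(G)$ is generated, from the start symbols $S(v)$, by the (possibly infinite) context-free grammar with the productions*
$$A_0(s(q_0))\to w_0A_1(s(q_1))w_1\cdots A_k(s(q_k))w_k,$$
*where $s$ ranges over the solutions of the rules of $G$.*

**Proof:** Given a consistent tree, compose its morphism with a solution from lemma 2.5. Conversely, solutions that agree on linked nodes form a morphism into the graph of all the subtrees of the values used. ∎

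### 2.3 The Classification

**Definition 2.7 (Forks and growth)** *$\Sigma$ **forks** if there are a type $t$ and features $f\ne g$ such that infinitely many values have a sort above $Approp(f,t)$, and infinitely many have a sort above $Approp(g,t)$. The **growth** $\gamma(n)$ is the number of values of size at most $n$. It is **polynomial** if it is $n^{O(1)}$, and **exponential** if it is $2^{\Omega(n)}$.*

**Definition 2.8 (Honesty, [16])** *$G$ is **honest** if, for some polynomial $p$, every $w\in L(G)$ has a consistent tree with at most $p(|w|)$ nodes.*

Grammars that are off-line parsable in the sense of having a finitely ambiguous skeleton are honest. We make no claim about the different notion of off-line parsability used in [17]. The classes $\mathcal C_d$ below are those of definition 3.9, and do not depend on $\Sigma$.

**Theorem 2.9 (Classification)** *Every signature satisfies exactly one of the following:*

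1. *$\Sigma$ does not fork, $\gamma(n)=\Theta(n^d)$ for an integer $d\ge0$, and $\mathcal L(\Sigma)=\mathcal C_d$.*
2. *$\Sigma$ does not fork, $\gamma$ is exponential, and $\mathcal L(\Sigma)$ is the class of indexed languages.*
3. *$\Sigma$ forks, and $\mathcal L(\Sigma)$ is the class of recursively enumerable languages.*

*Every $\mathcal C_d$ is contained in P, and*
$$\mathrm{CFL}=\mathcal C_0\subsetneq\mathcal C_1\subsetneq\mathcal C_2\subsetneq\cdots\subsetneq\mathrm{Indexed}\subsetneq\mathrm{RE}.$$

**Theorem 2.10 (Honest grammars)** *The growth of every signature is polynomial or exponential. If it is polynomial, every honest grammar over $\Sigma$ generates a language in P, and none generates $\mathrm{COPY}=\{ww\mid w\in\{0,1\}^+\}$. If it is exponential, there are grammars over $\Sigma$ with neither empty nor unit rules for $\mathrm{COPY}$ and for an NP-complete language.*

**Theorem 2.11 (Effectiveness)** *Given $\Sigma$, one can decide whether it forks and whether its growth is polynomial, and compute $d$ in case 1.*

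## 3 Frames and Stacks

### 3.1 The Frame Graph

**Definition 3.1 (Tiles)** *A **tile** $(t;(s_f))$ consists of a type $t$ and, for each feature $f$ appropriate for $t$, a sort $s_f$ above $Approp(f,t)$. It is required that no $t'\sqsupset t$ satisfy $Approp(f,t')\sqsubseteq s_f$ for all these $f$. The $s_f$ are the **children** of the tile.*

**Lemma 3.2** *A tree with root type $t$ and immediate subtrees $v_f$ is a value iff the $v_f$ are values whose sorts form a tile with $t$.*

**Proof:** If the tile condition failed for a value, promoting its root alone would contradict lemma 2.4. Conversely, put a new node of type $t$ over the graphs of the $v_f$. A promotion cannot change these graphs, and by the tile condition it then cannot change the new node. ∎

**Lemma 3.3 (Extension)** *Let values $v_f$ with sorts above $Approp(f,t)$ be given for some of the features appropriate for $t$. Then some value with a sort above $t$ has the $v_f$ at these features and default values at all the others.*

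**Proof:** Choose a maximal element $t'$ among the types above $t$ for which each given $v_f$ has a sort above $Approp(f,t')$. Fill its remaining features with defaults and apply lemma 3.2. ∎

Call a sort $t$ **infinite** if $V_t$ is infinite. By lemma 3.3, $\Sigma$ forks iff some tile has infinite children at two features.

**Definition 3.4 (Frames)** *A **frame** $e$ is a tile $(t;(s_f))$ with one feature $h$, its **hole**, left open, and a value of sort $s_f$ at every other feature $f$. It defines an injection $e:V_{s_h}\to V_t$. A **context** is a composition of zero or more frames. The **frame graph** $\Gamma$ has the infinite sorts as vertices, and one edge from $t$ to $s$ for each frame that maps $V_s$ to $V_t$.*

By *component* we mean a strongly connected component; it is **cyclic** if it contains an edge. A multigraph is **thin** if no vertex has two outgoing edges within its own component, so that every cyclic component is a simple cycle. Its **degree** is then the largest number of cyclic components met by one path (0 if there are none).

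We use three simple facts.

- **(F1)** Every vertex of $\Gamma$ has an outgoing edge, because there are finitely many tiles.
- **(F2)** If $C:V_t\to V_t$ is a nonempty context, at most one value is fixed by a positive power of $C$, because $v=C^k(v)$ determines $v$ to every depth. For any other $z\in V_t$, the values $C^n(z)$ are pairwise distinct, by injectivity.
- **(F3)** If $\Sigma$ does not fork, then $\Gamma$ is finite, distinct edges have disjoint ranges, and only finitely many values lie in the range of no edge. Indeed, a tile then has at most one infinite child.

### 3.2 Stack Systems

**Definition 3.5 (Stack systems)** *A **stack system** is a finite directed multigraph with finitely many **bottoms**, each placed at a vertex. A **stack** at vertex $i$ is a word $e_1\cdots e_mz$, where $z$ is a bottom and $e_1\cdots e_m$ is a path from $i$ to the vertex of $z$. The top of a stack is on the left.*

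The system $H_d$ has vertices $0,\dots,d$ and one bottom $\dashv$, placed at 0. For $1\le i\le d$ it has a loop $a_i$ at $i$ and an edge $b_i$ from $i$ to $i-1$. Its stacks $a_k^{n_k}b_k\cdots a_1^{n_1}b_1{\dashv}$ are piles of at most $d$ counters. The system $H_\infty$ has one vertex, two loops $0$ and $1$, and one bottom $\dashv$.

**Definition 3.6 (Realization)** *A **realization** of a stack system assigns a sort $t_i$ to each vertex $i$, a context $V_{t_j}\to V_{t_i}$ to each edge from $i$ to $j$, and a value in $V_{t_i}$ to each bottom at $i$. The resulting **codes** of distinct stacks at the same vertex must be distinct values.*

**Lemma 3.7** *If $\Gamma$ is not thin, $H_\infty$ has a realization. If $\Sigma$ does not fork and $\Gamma$ is thin of degree $d$, then $H_d$ has a realization.*

**Proof:** Let $e_0\ne e_1$ leave $t$ within its component. Their ranges are disjoint unless they have the same tile and different holes. In that case, replace $e_1$ by a copy of $e_0$ that has a different value at the hole of $e_1$; this is possible since that child is infinite. Complete the two edges to closed paths $C_0,C_1$. Realize the loops by $C_0C_0$ and $C_0C_1$, and the bottom by a value in the range of $C_1$. The two loops have disjoint ranges that avoid the bottom, so the coding is injective.

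The second claim is trivial for $d=0$. Otherwise take a path through cyclic components $K_d,\dots,K_1$, and let $t_i$ be its last vertex in $K_i$. Realize $a_i$ by the cycle at $t_i$. For $i\ge2$, realize $b_i$ by the part of the path from $t_i$ to $t_{i-1}$; by (F3), its range is disjoint from that of $a_i$. Put $t_0=t_1$, realize $b_1$ by the identity, and choose a bottom that is fixed by no positive power of the cycle at $t_1$. Injectivity holds at vertex 1 by (F2), and at the others by induction. ∎

The next theorem parallels the growth dichotomy for regular languages ([15]).

**Theorem 3.8 (Growth)** *If $\Gamma$ is not thin, $\gamma$ is exponential. If $\Gamma$ is thin, then $\gamma$ is polynomial and only finitely many values are proper subtrees of themselves. If $\Gamma$ is thin of degree $d$ and $\Sigma$ does not fork, then $\gamma(n)=\Theta(n^d)$.*

**Proof:** The code of a stack of length $m$ has size $O(m)$, so lemma 3.7 gives the lower bounds.

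Let $\Gamma$ be thin, and let $v$ have an infinite sort $t$ and size at most $n$. Strip edges of the component of $t$ from the top of $v$ for as long as possible. There is at most one candidate edge at each step. If $n$ edges can be stripped, then a subtree repeats, stripping goes on forever, and $v$ is determined by $t$. Otherwise $v$ is determined by the number $k<n$ of stripped edges, one tile, and subtrees whose sorts are finite or belong to later components. Here $k=0$ if the component is not cyclic.

Induction over the components now gives a polynomial bound. Without a fork, at most one of these subtrees has an infinite sort, and the bound is $O(n^d)$.

Finally, a value of infinite sort $t$ that is a proper subtree of itself is fixed by a closed path of $\Gamma$, hence by a power of the cycle at $t$. By (F2) there is at most one such value for each $t$. ∎

### 3.3 Stack Grammars

**Definition 3.9 (Stack grammars)** *Fix a stack system. Each variable $\xi$ ranges over the stacks at a given vertex. A **term** is a stack, or an expression $u\xi$ where $u$ is a path to the vertex of $\xi$. A **stack grammar** has finitely many rules*
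$$A_0(\tau_0)\to w_0A_1(\tau_1)w_1\cdots A_k(\tau_k)w_k,$$
*where the $\tau_i$ are terms. $L_A(\sigma)$ is the set of strings derived from $A(\sigma)$ by instances of the rules, and the language of the grammar is $\bigcup_\sigma L_S(\sigma)$. $\mathcal C_d$ is the class of languages of stack grammars over $H_d$.*

A rule may have several variables, shared in any pattern, as in $A(\xi)\to B(\xi)C(\eta)D(\xi)E(\eta)$. Since $H_0$ has only one stack, $\mathcal C_0=\mathrm{CFL}$. Clearly $\mathcal C_d\subseteq\mathcal C_{d+1}$.

**Lemma 3.10** *Every stack grammar generates an indexed language. Every indexed language is generated by a stack grammar over $H_\infty$.*

**Proof:** An indexed grammar ([1]) can push an index, pop an index, and copy its index string to all daughters. Represent $A(\sigma)$ by $A$ with any index string that begins with $\sigma$. Initially, push an arbitrary stack.

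To apply a rule, pop the explicit symbols of its head. If the head has a variable, check its vertex by inspecting the next symbol. Then push an arbitrary stack for each of the other variables, in a fixed order, and copy the whole string to the daughters. A daughter with term $u\xi$ pops down to the stack of $\xi$ by counting bottoms, and then pushes $u$. A daughter with a constant term pushes that term. All this needs only finite control.

Conversely, encode the indices by binary words of equal length, and start from the stack $\dashv$. ∎

**Lemma 3.11** *A stack grammar over a thin system of degree $d$ generates a language in $\mathcal C_d$.*

**Proof:** Build a stack from the bottom up, deleting each cycle as soon as it is completed. What remains is its **shape**. A shape visits no vertex twice, so there are finitely many shapes. If a shape meets $k\le d$ cyclic components, the stacks of that shape correspond bijectively to the $k$-tuples that count the deleted cycles. These tuples are the stacks of $H_d$ at vertex $k$.

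Pushing an edge leaves the tuple unchanged, or completes a cycle in the most recent component (it pushes $a_k$), or enters a new cyclic component (it pushes $b_{k+1}$). This action and the new shape depend only on the edge and the old shape. So once shapes are assigned to the variables of a rule, each term becomes a shape together with a term over $H_d$. Take one copy of the rule for each assignment, move the shapes into the categories, and add a new start category that rewrites to the copies of $S$. ∎

## 4 Generative Power

### 4.1 Upper Bounds

Values may be cyclic, with arbitrarily long periods, whereas stacks are finite. We show that a given grammar needs only finitely many tails.

**Theorem 4.1** *If $\Sigma$ does not fork, every grammar over $\Sigma$ is equivalent to a stack grammar whose multigraph is $\Gamma$ with one isolated vertex added.*

**Proof:** *Step 1: solving a rule.* An *expression* is a value, or has the form $u\xi$, where $u$ is a path of $\Gamma$ and $\xi$ ranges over the values of the sort at which $u$ ends. A *schema* assigns an expression to each node of a rule. We show that the solutions of a rule are the instances of finitely many schemata.

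Let $F$ be the finite set of values in the range of no edge. For each node $q$, choose either a member of $F$ or an expression $e\xi_q$ with one edge, in either case of a sort above $\theta(q)$. There are finitely many choices. Each arc of the rule becomes an equation between two expressions, and we eliminate these one at a time.

An equation between different sorts fails, and one between two values is true or false. An equation $u\xi=v$ fails or determines $\xi$. In $u\xi=u'\xi'$, cancel the common prefix of $u$ and $u'$. If both remainders are nonempty, the equation fails by (F3). Otherwise it has, up to symmetry, the form $\xi=u''\xi'$. If $\xi\ne\xi'$, substitute for $\xi$. If $\xi=\xi'$, the equation is trivial or, by (F2), has at most one solution. Thus each choice leaves at most one schema.

*Step 2: restricting the values.* Let $Z$ be a finite set of values, closed under subtrees, that contains $F$, the constants of the schemata, and a value of each sort. Let $Y$ be the closure of $Z$ under the edges of $\Gamma$. By (F3), $e(v)\in Y$ iff $v\in Y$. From a value $v\notin Y$, edges can be stripped forever, in a unique way. For $N\ge1$, let $U_N(v)$ consist of the members of $Y$ that begin with the same $N$ edges as $v$. This set is nonempty.

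Suppose that $A(v)$ derives $w$ in the grammar of corollary 2.6. We claim:

- if $v\in Y$, then $A(v)$ derives $w$ using only values in $Y$;
- if $v\notin Y$, then for some $N$, every $A(v')$ with $v'\in U_N(v)$ derives $w$ using only values in $Y$.

The proof is by induction on the derivation. The top production is an instance of a schema. Let $N\geq1$ be at least as large as the numbers that the induction hypothesis gives for the daughters. Keep the variables whose values lie in $Y$, and give each variable with a value $x\notin Y$ an arbitrary value $x'\in U_N(x)$. Each daughter either keeps a value in $Y$, or changes from $u(x)$ to $u(x')\in U_N(u(x))$. Hence all daughters derive their strings within $Y$.

If $v\in Y$, the head has not changed. Otherwise $v=u(x)$ with $x\notin Y$, and each member of $U_{N+|u|}(v)$ is $u(x')$ for some $x'\in U_N(x)$. This proves the claim, so all variables may be restricted to $Y$.

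*Step 3: passing to stacks.* Make each member of $Z$ a bottom at the isolated vertex. Make each value $e(z)\notin Z$, where $z\in Z$, a bottom at its sort. By (F3) and the closure of $Z$ under subtrees, stacks correspond bijectively to members of $Y$. The stacks at $t$ correspond to $(Y\setminus Z)\cap V_t$, and pushing an edge corresponds to applying it.

In each schema, in all possible ways, either keep a variable or replace it by a member of $Z$ of its sort. Replace the variable-free expressions by their stacks. The resulting rules form the stack grammar. ∎

### 4.2 Lower Bounds

A node of type $t$ in a rule also matches values of more specific sorts. A simulation must therefore exclude unintended matches.

A **pattern** is built from values and sorted variables by applying tiles. The graph of a list of patterns has one node without outgoing arcs for each variable, typed by its sort. It has a copy of the graph of each value, and a node of type $t$, with the evident arcs, for each occurrence of a tile $(t;(s_f))$. This graph is well-typed.

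**Lemma 4.2** *Assign to each variable a value of exactly its sort. This assignment extends to a unique solution of the graph, in which each pattern receives the value obtained by evaluating it.*

**Proof:** Evaluation is a solution by lemma 3.2. For uniqueness, argue from the bottom up, using lemma 2.4 for the values. At a tile, the solution has some sort $t'\sqsupseteq t$ with $Approp(f,t')\sqsubseteq s_f$ for all the children. Hence $t'=t$. ∎

**Theorem 4.3** *If a stack system has a realization, the language of every stack grammar over it belongs to $\mathcal L(\Sigma)$.*

**Proof:** Index each category by the vertex of its argument, and let a new start category rewrite to the indexed copies of $S$. For each vertex $i$, introduce a **guard** category $O_i$. Its rules are $O_i(z)\to\epsilon$ for the bottoms at $i$, and $O_i(e\xi)\to O_j(\xi)$ for the edges from $i$ to $j$. Add to the body of each original rule a guard for each of its variables. The realization turns terms into patterns, and hence these rules into rules over $\Sigma$.

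By lemma 4.2 and induction, $O_i(v)$ derives a string iff $v$ is the code of a stack at $i$, and that string is $\epsilon$. So the productions that can occur in a complete derivation are codes of instances of the stack rules, and every such code is a production. The coding is injective at each vertex, so the derivations of the two grammars correspond. ∎

**Theorem 4.4** *If $\Sigma$ forks, $\mathcal L(\Sigma)=\mathrm{RE}$.*

**Proof:** Consistent trees can be enumerated, so $\mathcal L(\Sigma)\subseteq\mathrm{RE}$.

Take a tile with infinite children $s,s'$ at two features. By (F1), a cycle $C$ of $\Gamma$ is reachable from $s$ by a path $E$. By (F2) there is a $z$ for which the values $EC^m(z)$ are distinct. Choose $E',C',z'$ likewise for $s'$. Code a pair $(m,n)$ by the tile with $EC^m(z)$ and $E'C'^n(z')$ at the two features, and fixed values elsewhere.

Every recursively enumerable language is accepted by a one-way two-counter automaton ([8]). Take its states as categories. A transition from $p$ to $p'$ that reads $x$ (a word or $\epsilon$) becomes a rule with skeleton $p\to x\,p'$. Below $E$, the head and the daughter carry the patterns $(\xi,C\xi)$ for an increment, $(C\xi,\xi)$ for a decrement, $(z,z)$ for a zero test, and $(\xi,\xi)$ for no action. The second counter is treated likewise.

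Accepting states rewrite to $\epsilon$, and $S$ rewrites to the initial state with the code of $(0,0)$. Add guards that confine the variables to the values $C^m(z)$ and $C'^n(z')$, respectively. By lemma 4.2, derivations correspond to accepting runs. ∎

## 5 Parsing

### 5.1 Polynomial Recognition

With empty and unit rules, a derivation may use counters far larger than the input. We show that a string of length $\ell$ can observe a counter only up to a threshold $O(\ell)$, and beyond it only modulo a constant. Ultimate periodicity is used in a related way for logic programs with a successor argument in [4].

Fix a stack grammar over $H_d$. By adding categories, we may assume that each rule has one of the forms
$$A(e\xi)\to B(\xi),\qquad A(\xi)\to B(e\xi),\qquad A({\dashv})\to\epsilon,$$
or has only variables as terms. To this end, an occurrence of $\dashv$ is replaced by a variable at vertex 0, and long paths are pushed or popped one edge at a time.

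**Lemma 5.1 (Substitution)** *For each category $A$ and edge $e$ there is a set $\Lambda_{A,e}$ of strings of words and categories such that, for every stack $e\sigma$, the set $L_A(e\sigma)$ is obtained from $\Lambda_{A,e}$ by substituting $L_B(\sigma)$ for each category $B$.*

**Proof:** In a tree rooted at $A(e\sigma)$, call the root an *heir*. Call a daughter of an heir an heir if its term contains the variable of the head. Consider the partial trees in which exactly the heirs with stack $\sigma$ are left unexpanded, and let $\Lambda_{A,e}$ be the set of their frontiers. Every complete tree consists of such a partial tree and derivations from its leaves $B(\sigma)$.

Each expanded heir has a stack of the form $\rho e\sigma$. Replacing the suffix $\sigma$ in all heirs by another stack at the same vertex therefore leaves every production an instance of its rule. So $\Lambda_{A,e}$ does not depend on $\sigma$. ∎

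**Lemma 5.2 (Periodicity)** *There is a $p\geq1$, depending only on the grammar, such that for every category $A$, loop $a$, stack $\sigma$ at the vertex of $a$, string $w$ and $n\ge2p(|w|+1)$,*
$$w\in L_A(a^n\sigma)\iff w\in L_A(a^{n+p}\sigma).$$

**Proof:** Let there be $m$ categories. Put $p_0=(2^m)!$, $k=(2^{m^2})!$ and $p=p_0k$. The $k$-th power of every Boolean $m\times m$ matrix is idempotent. We use induction on $|w|$.

Let $N_n=\{A\mid\epsilon\in L_A(a^n\sigma)\}$. By lemma 5.1, $N_{n+1}$ is a fixed function of $N_n$. Hence $N_{n+p_0}=N_n$ for $n\ge p_0$, which settles the case $w=\epsilon$.

For $w\ne\epsilon$, let $X_n$ be the Boolean vector that records the categories $A$ with $w\in L_A(a^n\sigma)$. In a substitution that produces $w$, either one occurrence of a category receives all of $w$, or every occurrence receives a shorter string. Therefore
$$X_{n+1}=M_nX_n\vee B_n.$$
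Here $M_n(A,A')=1$ iff $\Lambda_{A,a}$ meets $N_n^*A'N_n^*$, and $B_n$ is a fixed function of the memberships of shorter strings at level $n$.

Let $n\ge2p|w|$. From $n$ onwards the matrices have period $p_0$, and by induction the vectors $B_n$ have period $p$. So each of the three steps from $X_n$ to $X_{n+p}$, $X_{n+2p}$ and $X_{n+3p}$ applies the same map $X\mapsto PX\vee c$. The matrix $P=(M_{n+p_0-1}\cdots M_n)^k$ is idempotent, and hence
$$X_{n+2p}=PX_n\vee Pc\vee c=X_{n+3p}.\qquad∎$$

**Definition 5.3 (Approximation)** *An **approximation** of $L$ is a sequence of context-free grammars $G_\ell$, $\ell\ge1$, with a common bound on the lengths of their bodies, such that $L(G_\ell)$ and $L$ agree on the strings of length at most $\ell$.*

**Theorem 5.4** *Every $L\in\mathcal C_d$ has an approximation in which $G_\ell$ has $O(\ell^d)$ nonterminals and can be constructed in time polynomial in $\ell$. Hence $L$ is in P.*

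**Proof:** Let $h=2p(\ell+1)$. The *reduct* $\bar\sigma$ of a stack $\sigma$ is obtained by replacing each exponent $n\ge h$ by the number in $[h,h+p)$ that is congruent to it modulo $p$. There are $O(\ell^d)$ reducts. The sets $L_A(\sigma)$ and $L_A(\bar\sigma)$ agree up to length $\ell$: change one exponent at a time, applying lemma 5.2 to its block and lemma 5.1 to the edges on top of it.

$G_\ell$ has the nonterminals $A(\bar\sigma)$ and a start symbol that rewrites to each $S(\bar\sigma)$. Its productions are obtained by instantiating the variables of the rules with reducts and then reducing each argument. There are polynomially many of them.

Since $\overline{u\sigma}=\overline{u\bar\sigma}$, each derivation of the stack grammar maps to a derivation of $G_\ell$. Conversely, by induction and the agreement above, each string of length at most $\ell$ that is derived from $A(\bar\sigma)$ in $G_\ell$ lies in $L_A(\bar\sigma)$. To recognize $w$, run a context-free chart parser with $G_{|w|+1}$. ∎

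### 5.2 Separation of the Classes

For $d\ge1$, let $R_d=\{(\#w)^k\#\mid k\ge1,\ w\in c_d^*\cdots c_1^*\}$. This language is in $\mathcal C_d$, by the rules
$$S(\xi)\to\#W(\xi)S(\xi),\qquad S(\xi)\to\#W(\xi)\#,$$
$$W(a_i\xi)\to c_iW(\xi),\qquad W(b_i\xi)\to W(\xi),\qquad W({\dashv})\to\epsilon,$$
where the variable of the first two rules is at vertex $d$. The next lemma uses the standard method of interchanging subtrees (see [7]).

**Lemma 5.5** *$R_d$ has no approximation with $o(\ell^d)$ nonterminals. $\mathrm{COPY}$ has no approximation with polynomially many nonterminals.*

**Proof:** Let $r\ge2$ bound the lengths of the bodies. Put $\ell=2(r+3)(dm+1)$. For each of the $(m+1)^d$ strings $w\in c_d^*\cdots c_1^*$ with exponents at most $m$, take a tree for $(\#w)^{r+2}\#$ in $G_\ell$.

Choose a lowest node whose yield contains at least two markers. This yield contains $\#w\#$ and has at most $r$ markers. At least three markers lie outside it, two of them on the same side, so $\#w\#$ occurs outside it as well. If $w\ne w'$ led to the same nonterminal, exchanging the subtrees would give a string of length at most $\ell$ that contains both $\#w\#$ and $\#w'\#$. No such string is in $R_d$. So there are at least $(m+1)^d$ nonterminals.

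For COPY, let $n>r$, $\ell=2n$ and $|w|=n$. In a tree for $ww$, descend to a daughter of longest yield until the yield first has length at most $n$. That length exceeds $n/r$. Record the nonterminal and its span.

Each position in the span has its partner, at distance $n$, outside the span. By exchanging subtrees, two strings with the same record therefore agree on the span. So one record serves at most $2^{n-n/r}$ strings, and there are at least $2^{n/r}/(2n)^2$ nonterminals. ∎

**Proof of theorem 2.9:** The forking case is theorem 4.4. Suppose that $\Sigma$ does not fork; theorem 3.8 gives its growth. If $\Gamma$ is thin of degree $d$, theorem 4.1 and lemma 3.11 give $\mathcal L(\Sigma)\subseteq\mathcal C_d$, while lemma 3.7 and theorem 4.3 give the converse. If $\Gamma$ is not thin, the same argument with lemma 3.10 gives the indexed languages.

Theorem 5.4 places $\mathcal C_d$ in P. Together with lemma 5.5, it gives $R_d\in\mathcal C_d\setminus\mathcal C_{d-1}$. All the $\mathcal C_d$ consist of indexed languages, so each is a proper subclass of them. Indexed languages are recursive ([1]), so the last inclusion is proper too. ∎

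**Corollary 5.6** *If $\mathcal L(\Sigma)$ contains a language that is not context-free, it contains $\{c^{2^n}\mid n\ge0\}$. If it contains $\mathrm{COPY}$, it contains all the indexed languages.*

**Proof:** The first language is in $\mathcal C_1$, by the rules $S(a_1\xi)\to S(\xi)S(\xi)$ and $S(b_1{\dashv})\to c$. COPY lies in no $\mathcal C_d$, by theorem 5.4 and lemma 5.5. ∎

In particular, no signature yields exactly the tree-adjoining languages. Restrictions on the rules, such as those of [6], are needed for that.

### 5.3 Honest Grammars

**Proof of theorem 2.10:** The dichotomy of growth is theorem 3.8.

Let $\gamma$ be polynomial, so that $\Gamma$ is thin, and let $G$ be honest. A sentence of length at most $\ell$ has a consistent tree of polynomial size. Restrict the target graph of definition 2.2 to the image of the morphism, and apply lemma 2.5. This gives a derivation whose values have size at most some fixed polynomial $m(\ell)$. Let $G_\ell$ be the grammar of corollary 2.6, restricted to solutions with such values and supplied with a single start symbol. These grammars form an approximation with polynomially many nonterminals, so $L(G)\ne\mathrm{COPY}$.

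It remains to construct $G_\ell$. By theorem 3.8, all but finitely many values are larger than each of their immediate subtrees. Start from the exceptions, and for $m(\ell)$ rounds apply all tiles in all ways, keeping the distinct results of size at most $m(\ell)$. This lists the required values. The list has polynomial length throughout, and equality and size are computed by automaton minimization. Each rule has a fixed number of nodes, so its solutions can be listed as well. Thus $L(G)$ is in P.

Now let $\gamma$ be exponential, so that $H_\infty$ has a realization. Let $b$ range over $\{0,1\}$. The following rules generate COPY:
$$S(\xi)\to W(\xi)W(\xi),\qquad W(b\xi)\to b\,W(\xi),\qquad W(b{\dashv})\to b.$$

For hardness we use the idea of Rounds ([14]) of copying a truth assignment to all the clauses. With $x$ ranging over $\{+,-,\circ\}$, take the rules
$$S(\xi)\to T(\xi)S(\xi),\qquad S(\xi)\to T(\xi)\,\#,$$
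$$T(b\xi)\to x\,T(\xi),\qquad T(1\xi)\to+\,U(\xi),\qquad T(0\xi)\to-\,U(\xi),$$
$$U(b\xi)\to x\,U(\xi),\qquad U({\dashv})\to\#.$$

Write a non-tautological clause over $n$ variables as $n$ symbols, which mark each variable as positive, negative or absent, followed by $\#$. For an assignment $\alpha\in\{0,1\}^n$, the nonterminal $T(\alpha{\dashv})$ derives exactly the clauses that $\alpha$ satisfies. So the language encodes the satisfiable formulas in conjunctive normal form, and is NP-complete.

Translate both grammars as in theorem 4.3, but omit the guards. Each variable of each rule is the whole argument of some daughter. Hence, by lemma 4.2 and bottom-up induction, every argument in a complete derivation is a code, and the languages are preserved. Neither grammar has an empty rule or a unit rule. ∎

## 6 Computing the Class of a Signature

The difficulty is that a type may be a sort only by virtue of a large cyclic ground graph. We do not decide in general which types are sorts. We compute a set of sorts that is large enough to determine the invariants.

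For a set $T$ of types, let $V^T$ consist of the values that use only types in $T$. Call $T$ **closed** if:

- $T$ contains the maximal types;
- every member of $T$ is the sort of a value in $V^T$;
- whenever the children of a tile lie in $T$, so does its type.

For closed $T$, the set $V^T$ contains the defaults and is closed under subtrees and tiles. Beyond lemma 3.2, sections 3.1 and 3.2 use no other properties of $V$. Their definitions and results therefore apply to $V^T$.

**Lemma 6.1** *Given a closed $T$, one can decide whether $V^T$ forks and whether its frame graph is thin, and compute its degree when it is thin.*

**Proof:** List the tiles over $T$, and draw an arrow from the type of each tile to each of its children. A sort has only one value in $V^T$ iff every sort reachable from it, including itself, has exactly one tile. A sort is infinite iff it reaches a sort that lies on a cycle and has at least two values; this condition is necessary by (F1) and sufficient by (F2). Finally, a tile with a given infinite hole gives one edge if all its other children have only one value, and at least two edges otherwise. These data determine the answers. ∎

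**Proof of theorem 2.11:** A *cap* over $T$ is a totally well-typed graph that consists of a single node or a simple cycle, all of whose remaining arcs lead to graphs of values in $V^T$.

By lemma 2.4, whether a cap is ground depends only on a finite word. This word lists, for each node of the cycle, its type, the feature that continues the cycle, and the sorts at its other features. The words that describe totally well-typed cycles form a regular set. So do those that admit a promotion: an automaton guesses the new types, checks each arc, remembers its first guess in order to close the cycle, and checks that some type has changed. Single nodes can be checked directly. Hence we can compute the set of types that occur in ground caps over $T$.

Start with the maximal types, and repeatedly add all the types that occur in ground caps. The process stops at a closed set $T$. We claim that either $V^T=V$, or $V^T$ forks and has exponential growth. In the second case $V\supseteq V^T$ has both properties too. So in either case lemma 6.1 and theorem 3.8 give the correct answers for $\Sigma$.

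Suppose that $V^T\ne V$. Take a ground graph that uses a type outside $T$. Let $K$ be a component of it that contains such a type, and from which no other such component is reachable. If each node of $K$ had at most one outgoing arc within $K$, then $K$, together with the graphs of the values below it, would be a ground cap. Its types would then be in $T$. So some node $q\in K$, of type $t$, has arcs labeled $f\ne g$ within $K$.

Call a type $s$ *inert* if only one value in $V^T$ has a sort above $s$. In that case there is a unique maximal type $m(s)$ above $s$. Types above inert types are inert. By lemma 3.3, $Approp(h,s)$ is inert whenever $s$ is inert and $h$ is appropriate for it.

Suppose that $Approp(g,t)$ is inert. Then every node reachable from $\delta(q,g)$ has an inert type. Replace the type $s$ of each such node by $m(s)$. For an $h$-arc from type $s$ to type $s'$ in this part, both $Approp(h,m(s))$ and $s'$ lie above the inert type $Approp(h,s)$. Hence $Approp(h,m(s))\sqsubseteq m(s')$, and the new typing is well-typed. It differs from the old one, since $K$ contains a non-maximal type. This contradicts groundness. So there are values $y_0\ne y_1$ in $V^T$ with sorts above $Approp(g,t)$.

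Take a closed walk in $K$ that starts at $\delta(q,f)$ and ends with the $f$-arc of $q$, and repeat it $n$ times. Starting from a default value above the type of $\delta(q,f)$, apply lemma 3.3 backwards along the walk. At each of the $n$ closing arcs, also prescribe $y_0$ or $y_1$ at $g$. This produces $2^n$ distinct values in $V^T$, of size $O(n)$, with sorts above $Approp(f,t)$.

So the growth of $V^T$ is exponential. By symmetry, infinitely many of its values also have sorts above $Approp(g,t)$, and hence $V^T$ forks. ∎

## A Examples

Each signature below has a most general type $\bot$. Types are incompatible unless one is declared to be a subtype of the other. Together the examples show that every row of the table, and every $d$, occurs.

**Counters.** Let $\mathit{nat}_0$ be an atom. For $1\le i\le d$, let $\mathit{nat}_i$ have the two subtypes
$$\begin{bmatrix}\mathit{succ}_i\\ \mathrm{PRED}_i:\mathit{nat}_i\end{bmatrix}\qquad\begin{bmatrix}\mathit{zero}_i\\ \mathrm{DOWN}_i:\mathit{nat}_{i-1}\end{bmatrix}.$$
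No type has two features, so there is no fork. The frame graph is thin of degree $d$, and the class is $\mathcal C_d$.

**Lists of atoms.** Let $\mathit{bool}$ have two atomic subtypes. Let $\mathit{list}$ have the subtypes $\mathit{elist}$ and $\mathit{nelist}$, the latter with the features FIRST: $\mathit{bool}$ and REST: $\mathit{list}$. There is no fork, and the frame graph has two loops at $\mathit{nelist}$. The grammars generate exactly the indexed languages, whatever reentrancies their rules contain.

**Two counters.** Add to the counter signature for $d=1$ a type $\mathit{pair}$ with two features of type $\mathit{nat}_1$. This signature forks, so its grammars generate all the recursively enumerable languages. Its growth is polynomial, so each honest grammar over it is polynomially recognizable.

**Lists of lists.** Declare FIRST: $\mathit{list}$ in the list signature. It now forks and has exponential growth.

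**A sort that is not maximal.** Let $a$ have the subtypes $b$ and $c$, with $Approp(F,a)=a$, $Approp(F,b)=c$ and $Approp(F,c)=b$. A single node of type $a$ with an $F$-loop has no promotion, so $a$ is a sort. The only values are $aaa\cdots$, $bcbc\cdots$ and $cbcb\cdots$. Thus this signature is recursive and has infinitely many TFSs, yet it generates only the context-free languages.
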